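# Linear Complexity for Elliptic Control Problems with Exact Interpolation Norms, Uniformly in the Regularization Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider distributed linear–quadratic elliptic control problems in which the state is tracked in $H^s$ and the control is penalized in $H^{-t}$, $0\le s,t\le1$. The nested wavelet iteration of Burstedde and Kunoth has linear complexity if the regularization parameter $\omega$ is fixed and fractional norms are replaced by equivalent ones. This replacement in general changes the minimizer. We remove both restrictions for norms defined by interpolation between $L_2$ and $H^1$.

We assume a wavelet discretization with approximation order $\alpha$ on the associated Hilbert scale and a solution of matching smoothness. Our scheme computes state and control of the unmodified problem with error $\mathcal O(2^{-\alpha J})$ in $\mathcal O(N_J)$ arithmetic operations, where $N_J$ is the number of unknowns on level $J$. Neither bound contains a logarithm. With error and smoothness measured in $\omega$-weighted norms, all constants are independent of $\omega$, $s$ and $t$. For the Laplacian on cubes and on locally refined polygons, we derive the required smoothness from compatible data. The construction also solves spectral fractional diffusion problems in linear complexity.

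**Keywords:** Optimal control, interpolation norms, fractional powers of elliptic operators, wavelets, nested iteration, parameter-robust preconditioning.

**MSC classification:** 65K10, 65N55, 65T60, 46B70.

## 1 Introduction

Multilevel preconditioning combined with nested iteration solves an elliptic boundary value problem up to discretization error at a cost proportional to the number of unknowns [Ha]. Burstedde and Kunoth [BK] carried this principle over to the problem
$$
\min\ \tfrac12\|y-y_*\|_{H^s}^2+\tfrac\omega2\|u\|_{H^{-t}}^2\quad\text{subject to}\quad Ay=f+u. \tag{1.1}
$$
Their main result [BK, Proposition 4.5] concerns smooth solutions and spline wavelets of order $d$. It states that a nested inexact conjugate gradient method attains the accuracy $2^{-(d-1)J}$ with $\mathcal O(N_J)$ operations.

This result has two limitations. First, for noninteger $s$ or $t$ it does not concern (1.1) itself. The norms are replaced by equivalent ones built from scaled mass and stiffness matrices [BK, Definition 3.3 and Remark 3.4]; see also [Bu, DK]. The modified functional in general has a different minimizer, however large $J$ is. Oscillations in the computed controls are attributed to this replacement in [BK, Section 5.1]. Second, the constant depends on $\omega$. For $s+t<2$, the condition number of the reduced operator grows like $1/\omega$.

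Later work has addressed these points separately. For $L_2$ norms, preconditioners that are robust in $\omega$ are given in [SZ, Zu, PW]. Nested iterations for $L_2$ and $H^{-1}$ regularization, with $\omega$ tied to the mesh size, are developed in [LLSY]. For fractional norms, multilevel methods provide spectrally equivalent operators at linear cost [BKM], but these do not approximate the norm itself.

An approximation of the interpolation norm requires a fractional power of an elliptic operator [AL]. Quadrature, rational approximation and $hp$ extension methods use on the order of $\log^2N_J$ shifted elliptic problems on the finest grid for this purpose [BP, MPSV, Ho]. The closest earlier work reduces this expense by using several grids. The sparse tensor method of [BMN] has log-linear complexity for fractional diffusion with fixed $s$, and [BB] adapts a separate mesh to each shift. To our knowledge, a linear bound without logarithmic factors has not been proved for such methods.

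We prove such a bound for (1.1), uniformly in $\omega$, $s$ and $t$. The general statement is Theorem 4.5. For the two model problems of [BK] on the unit cube it takes the following form. Let $\mathbb H^r$ be the Hilbert scale generated by the elliptic operator, and let $0<\alpha\le d-1$. Then $\mathcal O(N_J)$ operations yield $\tilde y,\tilde u$ with
$$
\|y-\tilde y\|_{\mathbb H^s}+\omega^{1/2}\|u-\tilde u\|_{\mathbb H^{-t}}+\mu^{-1/2}\|y-\tilde y\|_{\mathbb H^1}
\lesssim 2^{-\alpha J}\big(\|y_*\|_{\mathbb H^{s+\alpha}}+\mu^{-1/2}\|f\|_{\mathbb H^{\alpha-1}}\big). \tag{1.2}
$$
Here $(y,u)$ is the minimizer for the exact norms, and $\mu=\omega^{-(1-s)/(2-s-t)}$, with $\mu=1$ for $s=t=1$. The constants for error and work are independent of $\omega>0$ and $s,t\in[0,1]$. The general theorem also admits nonsymmetric state operators, locally refined bases and interpolation norms that are not of power type.

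The main new ingredient is an approximate Riesz map of consistency order $\alpha$ that costs $\mathcal O(N_j)$ operations on level $j$ (Proposition 4.3). We write the norm as an integral of $K$-functionals, a standard device in multilevel theory [BY]. The integral is discretized by Gauss rules on geometric intervals; compare [BP, AN]. Our rules match the moments of the representing measure, so that a bounded number of nodes suffices for the largest shifts. Each $K$-functional is then evaluated so that its error is a product of two errors, as in adjoint error correction [PG]. For $\alpha=1$, a shift of size $4^k$ therefore needs only level $(j+k)/2$, and the total work is summable. A second ingredient is a diagonal scaling of the optimality system that is stable for all pairs of interpolation norms. Its proof adds a splitting by levels to the test function argument known from the $L_2$ case [Zu].

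Some restrictions should be kept in mind. The spaces $\mathbb H^r$ include boundary compatibility conditions. Norms defined by double integrals are not treated. Operations are counted in exact arithmetic, and the wavelet coefficients of the data and certain one-dimensional Gauss rules are regarded as given.

Section 2 states the problem. Section 3 lists the assumptions on the wavelets and scales the optimality conditions. The algorithm is constructed and analyzed in Section 4 and applied in Section 5.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $\alpha$, the dimension $n$, and the constants in (2.2) and in (R), (A), (C) below. In particular, $C$ never depends on levels, shifts, data, $\omega$ or the norms in the cost functional. The notation $a\sim b$ means $a\lesssim b\lesssim a$.

## 2 Control Problems with Interpolation Norms

### 2.1 Abstract Formulation

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $(\cdot,\cdot)_0$ be the inner product of $L_2=L_2(\Omega)$. Let $Y$ be a closed subspace of $H^1(\Omega)$ that contains $H^1_0(\Omega)$. It carries an equivalent inner product $(\cdot,\cdot)_Y$ with $\|v\|_0\le\|v\|_Y$.

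The relation $(Lv,w)_0=(v,w)_Y$ defines a selfadjoint operator $L\ge1$ with an orthonormal basis of eigenfunctions. We denote its spectral variable by $\xi\ge1$ and put $\|v\|_{\mathbb H^r}:=\|L^{r/2}v\|_0$. For $0\le s\le1$, this is the norm of the interpolation space $[L_2,Y]_s$.

More generally, let $\mathcal B$ be the class of nonzero functions
$$
\varphi(\xi)=c_0+c_1\xi+\int_{(0,\infty)}\kappa_\tau(\xi)\,d\nu(\tau),\qquad \kappa_\tau(\xi):=\frac{\tau\xi}{\tau+\xi}, \tag{2.1}
$$
where $c_0,c_1\ge0$, $\nu$ is a nonnegative measure, and $\varphi(1)<\infty$. Each $\varphi\in\mathcal B$ is continuous and nondecreasing, and $\varphi(\xi)/\xi$ is nonincreasing. Let $H_\varphi$ be the domain of $\varphi(L)^{1/2}$, with inner product
$$
(v,w)_\varphi:=(\varphi(L)^{1/2}v,\varphi(L)^{1/2}w)_0 .
$$
Then $Y\subset H_\varphi\subset L_2$. These are the quadratic interpolation norms studied in [Do]. The powers $\xi^s$, $0\le s\le1$, belong to $\mathcal B$. For $0<s<1$ they correspond to $c_0=c_1=0$ and $d\nu=\pi^{-1}\sin(\pi s)\tau^{s-2}d\tau$.

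Let $a$ be a bilinear form on $Y$, not necessarily symmetric, with
$$
|a(v,w)|\lesssim\|v\|_Y\|w\|_Y,\qquad a(v,v)\gtrsim\|v\|_Y^2. \tag{2.2}
$$
Fix $\varphi,\chi\in\mathcal B$. Set $Z:=H_\varphi$, and let $U:=H_\chi'$ carry the dual norm.

**(CP)** *Given $y_*\in Z$, $f\in Y'$ and $\omega>0$, minimize*
$$
\mathcal J(y,u)=\tfrac12\|y-y_*\|_Z^2+\tfrac\omega2\|u\|_U^2
$$
*among all $(y,u)\in Y\times U$ with $a(y,w)=\langle f+u,w\rangle$ for all $w\in Y$.*

This problem has a unique solution [Li]. Problem (1.1) is the case $\varphi=\xi^s$, $\chi=\xi^t$.

### 2.2 Example Problems

In the *Dirichlet problem*, $Y=H_0^1(\Omega)$ and $a(v,w)=(v,w)_Y=\int_\Omega\nabla v\cdot\nabla w$. We take for $\Omega$ the unit cube or a polygon in the unit square.

In the *Neumann problem*, $\Omega$ is the unit cube, $Y=H^1(\Omega)$, and $a(v,w)=(v,w)_Y=\int_\Omega(\nabla v\cdot\nabla w+vw)$.

## 3 The Problem in Wavelet Coordinates

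### 3.1 Wavelet Bases

Let $\Psi=\{\psi_\lambda\}$ be a wavelet basis with dual basis $\{\tilde\psi_\lambda\}$ and levels $|\lambda|\ge0$. We write $v_\lambda:=(v,\tilde\psi_\lambda)_0$. Let $\mathbb I_0\subset\mathbb I_1\subset\cdots$ be index sets with
$$
\{\lambda:|\lambda|\le j\}\subset\mathbb I_j,\qquad N_j:=\#\mathbb I_j\sim2^{nj}.
$$
Uniform grids correspond to equality in this inclusion. Put $S_j:=\operatorname{span}\{\psi_\lambda:\lambda\in\mathbb I_j\}$ and
$$
\Pi_jv:=\sum_{\lambda\in\mathbb I_j}v_\lambda\psi_\lambda,\qquad P_kv:=\sum_{|\lambda|\le k}v_\lambda\psi_\lambda,\qquad \Pi_{-1}=P_{-1}:=0 .
$$
We fix $\alpha>0$ and make three assumptions. They are verified for the examples in Section 5.2.

**(R)** $\Psi$ is a Riesz basis of $L_2$, and $\{2^{-|\lambda|}\psi_\lambda\}$ is a Riesz basis of $Y$.

**(A)** With $\Pi_j^*$ the $L_2$ adjoint of $\Pi_j$,
$$
\|v-\Pi_jv\|_0+\|v-\Pi_j^*v\|_0\lesssim2^{-\alpha j}\|L^{\alpha/2}v\|_0,\qquad
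\|v-\Pi_jv\|_Y\lesssim2^{-\alpha j}\|L^{\alpha/2}v\|_Y .
$$

**(C)** The Galerkin matrices $\mathbf M_j,\mathbf G_j,\mathbf A_j$ of $(\cdot,\cdot)_0$, $(\cdot,\cdot)_Y$ and $a$ on $S_j$, as well as $\mathbf A_j^T$, can be applied in $\mathcal O(N_j)$ operations.

By (R), the projectors are uniformly bounded. Interpolation therefore gives (A) with any exponent in $[0,\alpha]$ in place of $\alpha$. For $j=-1$ the estimates are trivial. Coefficient vectors are printed in boldface and are extended by zeros when necessary.

### 3.2 Norm Equivalences

For $\tau>0$ define
$$
[v,w]_\tau:=(v,w)_Y+\tau(v,w)_0,\qquad |w|_\tau^2:=[w,w]_\tau,\qquad W_\tau:=\tau(L+\tau)^{-1}.
$$
Thus $[W_\tau v,w]_\tau=\tau(v,w)_0$ for all $w\in Y$. Expanding around $W_\tau v$ and $W_\tau z$ and using this relation, we obtain
$$
\tau(v-w,z-w')_0+(w,w')_Y=(v,z)_{\kappa_\tau}+[w-W_\tau v,\,w'-W_\tau z]_\tau \tag{3.1}
$$
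for $v,z\in L_2$ and $w,w'\in Y$. In particular,
$$
\|v\|_{\kappa_\tau}^2=\min_{w\in Y}\big(\tau\|v-w\|_0^2+\|w\|_Y^2\big), \tag{3.2}
$$
and the minimum is attained at $W_\tau v$. The following consequences are standard. We include the proof because we need uniformity in $\varphi$.

**Proposition 3.1** *For all $\varphi\in\mathcal B$,*
$$
\|v\|_\varphi^2\sim\sum_\lambda\varphi(4^{|\lambda|})v_\lambda^2, \tag{3.3}
$$
$$
\|v-\Pi_jv\|_\varphi\lesssim2^{-\alpha j}\|L^{\alpha/2}v\|_\varphi,\qquad
\|L^{-\alpha/2}(v-\Pi_jv)\|_\varphi\lesssim2^{-\alpha j}\|v\|_\varphi. \tag{3.4}
$$

**Proof:** Insert (R) into (3.2) and minimize in each coordinate. This gives (3.3) for $\kappa_\tau$, and integration in (2.1) gives it for $\varphi$.

By (3.2) and (2.1), an operator of norm at most $C$ on both $L_2$ and $Y$ has norm at most $C$ on $H_\varphi$. Applying this to $(I-\Pi_j)L^{-\alpha/2}$ and using (A) yields the first estimate in (3.4).

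The second estimate holds on $L_2$ by duality from (A), for every exponent in $[0,\alpha]$. On $Y$ it reads
$$
\|L^{(1-\alpha)/2}(v-\Pi_jv)\|_0\lesssim2^{-\alpha j}\|v\|_Y .
$$
For $\alpha<1$, this follows from (3.3) for the function $\xi^{1-\alpha}$. For $\alpha\ge1$, apply the $L_2$ estimate with exponent $\alpha-1$ to $v-\Pi_jv$, and use the bound $\|v-\Pi_jv\|_0\lesssim2^{-j}\|v\|_Y$ from (R). The interpolation property above completes the proof. □

### 3.3 Optimality Conditions

Multiplying $\mathcal J$ by $\mu>0$ does not change the minimizer. Put
$$
\varphi_1:=\mu\varphi,\qquad\varphi_2:=\chi/(\mu\omega),
$$
and let $p\in Y$ be the adjoint state for $\mu\mathcal J$. The optimality conditions are
$$
\begin{aligned}
(y-y_*,v)_{\varphi_1}+a(v,p)&=0, && v\in Y,\\
a(y,w)-(p,w)_{\varphi_2}&=\langle f,w\rangle, && w\in Y,
\end{aligned} \tag{3.5}
$$
together with $u=\varphi_2(L)p$. We choose $\mu$ so that $\varphi_1$ and $\varphi_2$ cross the function $\xi$ at the same point.

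**Proposition 3.2** *There are $\mu>0$ and $\xi_*\in[0,\infty]$ such that, for $i=1,2$ and $\xi\ge1$,*
$$
\varphi_i(\xi)\ge\xi\ \text{ if }\xi<\xi_*,\qquad \varphi_i(\xi)\le\xi\ \text{ if }\xi\ge\xi_*. \tag{3.6}
$$
*For $\varphi=\xi^s$ and $\chi=\xi^t$ one may take the value of $\mu$ stated after (1.2).*

**Proof:** Both quotients $\varphi_i(\xi)/\xi$ are continuous and nonincreasing. Their product $g(\xi)$ does not depend on $\mu$. There are three cases.

- If $g(\xi_*)=1$ for some $\xi_*\ge1$, take $\mu=\xi_*/\varphi(\xi_*)$.
- If $g<1$ on $[1,\infty)$, take $\xi_*=1$ and $\mu=1/\varphi(1)$.
- If $g>1$ on $[1,\infty)$, then $\varphi(\xi)/\xi\ge\omega/\chi(1)$. Take $\xi_*=\infty$ and $\mu=\lim_{\xi\to\infty}\xi/\varphi(\xi)$. Both quotients then have limits at least one.

For powers with $s+t<2$, the stated $\mu$ gives the quotients $(\xi_*/\xi)^{1-s}$ and $(\xi_*/\xi)^{1-t}$, where $\xi_*=\omega^{-1/(2-s-t)}$. For $s=t=1$ they are the constants $1$ and $1/\omega$. □

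We fix such a $\mu$ and equip $X:=Y\times Y$ with the norm
$$
\|(v,w)\|_X^2:=\|v\|_Y^2+\|v\|_{\varphi_1}^2+\|w\|_Y^2+\|w\|_{\varphi_2}^2 .
$$
By (3.3), this is equivalent to a weighted $\ell_2$ norm of the coefficients. The weights for the two components are
$$
\big(4^{|\lambda|}+\varphi_i(4^{|\lambda|})\big)^{1/2},\qquad i=1,2. \tag{3.7}
$$

## 4 A Nested Iteration with Consistent Riesz Maps

In Sections 4.1–4.3 we fix a level $j\ge0$ and an arbitrary $\varphi\in\mathcal B$. We use the constants
$$
\rho:=2^{-\alpha-1},\qquad\beta:=\min\{\alpha,1\},\qquad\theta:=\frac{\beta}{\alpha+\beta}\le\frac12 .
$$

### 4.1 Quadrature

Split $(0,\infty)$ into the intervals
$$
I_{-1}=(0,1],\qquad I_k=(4^k,4^{k+1}]\ \ (0\le k<j),\qquad I_j=(4^j,\infty),
$$
and put $m_k:=\lceil2\alpha(j-k+1)\rceil$.

On $I_k$ with $k\ge0$, the measure $\nu$ is finite. We replace it by its $m_k$-point Gauss rule in the variable $\sigma=1/\tau$. On $I_{-1}$, we replace the finite measure $\tau\,d\nu$ by its $m_{-1}$-point Gauss rule in the variable $\tau$. A measure supported on at most $m_k$ points is left unchanged.

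Gauss rules have positive weights and their nodes lie in the respective interval [Ga]. We thus obtain finitely many nodes $\tau$ with weights $\nu_\tau>0$, and a function
$$
\hat\varphi:=c_0+c_1\xi+\sum_\tau\nu_\tau\kappa_\tau\in\mathcal B .
$$

**Proposition 4.1** *For $\xi\ge1$,*
$$
0\le\varphi(\xi)-\hat\varphi(\xi)\le2^{-\alpha j}\xi^{\alpha/2}\varphi(\xi),\qquad
\varphi(\min\{\xi,4^j\})\le4\hat\varphi(\xi). \tag{4.1}
$$

**Proof:** On each interval the integrand is a positive multiple of $1/(x+c)$, with $x$ in an interval $[x_0,x_1]$. Here $(x,c)=(\sigma,1/\xi)$ for $k\ge0$, and $(x,c)=(\tau,\xi)$ for $k=-1$.

All derivatives of even order are positive. By the Gauss remainder formula, the rule therefore does not exceed the integral. With $m=m_k$, the geometric series gives
$$
\frac1{x+c}=Q(x)+\Big(\frac{x_1-x}{x_1+c}\Big)^{2m}\frac1{x+c},\qquad\deg Q<2m .
$$
The rule is exact for $Q$ and nonnegative on the remainder. Its relative error is thus at most $q^{2m}$, where $q=(x_1-x_0)/(x_1+c)$. We have
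$$
q\le\tfrac34\min\{1,4^{-k}\xi\}\quad(k<j),\qquad q\le\min\{1,4^{-j}\xi\}\quad(k=j).
$$
Since $2m\ge4\alpha(j-k+1)$ and $(3/4)^4<1/2$, it follows that
$$
q^{2m}\le2^{-\alpha(j-k)}(4^{-k}\xi)^{\alpha/2}=2^{-\alpha j}\xi^{\alpha/2}.
$$
Summation over $k$ proves the first assertion.

For $\xi\le4^j$, the integrand varies by a factor of at most four on each interval, and the rule preserves the mass. Hence $\varphi(\xi)\le4\hat\varphi(\xi)$. For $\xi>4^j$, use the monotonicity of $\hat\varphi$. □

We regard the nodes and weights, the values $\varphi(4^i)$ and the scalar $\mu$ as given. For $\varphi=\xi^s$, all rules are rescaled Gauss rules for the weight $\sigma^{-s}$ on $(1/4,1)$ or $(0,1)$, or for $\tau^{s-1}$ on $(0,1)$. Up to level $J$, only $\mathcal O(J)$ reference rules with $\mathcal O(J)$ nodes each occur. They do not depend on $\Omega$, $\omega$ or the data.

### 4.2 The Shifted Problems

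For $\tau>1$, define $k=k(\tau)$ by $4^k<\tau\le4^{k+1}$. For $\tau\le1$ put $k=-1$. The problem with shift $\tau$ will be solved only up to the level
$$
l=l(\tau):=j-\lfloor\theta\max\{j-k,0\}\rfloor. \tag{4.2}
$$
Note that $0\le l\le j$, and that $l\ge k$ if $k\le j$.

Let $\mathbf H_i:=\mathbf G_i+\tau\mathbf M_i$. By (R), this matrix is spectrally equivalent to $\operatorname{diag}(\tau+4^{|\lambda|})$, uniformly in $i$ and $\tau$. Consider Richardson's iteration with this diagonal preconditioner and a suitable fixed damping parameter. A fixed number $K_0$ of steps reduces the error in $|\cdot|_\tau$ by the factor $\rho$.

`SHIFT` $[\tau,l,\mathbf g]\to\mathbf e$

(I) Set $\mathbf e:=\mathbf 0$.

(II) For $i=0,\dots,l$, update $\mathbf e$ by $K_0$ Richardson steps for $\mathbf H_i\mathbf e=\mathbf g|_{\mathbb I_i}$.

The output is linear in $\mathbf g$, and we denote it by $\mathbf C_\tau\mathbf g$. It costs $\mathcal O(N_l)$ operations.

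The transpose has the same cost. Indeed, step $i$ has the form $\mathbf e\leftarrow\mathbf E_i\mathbf e+\mathbf F_i\mathbf g|_{\mathbb I_i}$, where $\mathbf E_i$, $\mathbf F_i$ and their transposes cost $\mathcal O(N_i)$ operations. Hence
$$
\mathbf C_\tau^T\mathbf r=\sum_{i=0}^l\mathbf F_i^T\mathbf r_i,\qquad \mathbf r_l=\mathbf r,\quad \mathbf r_{i-1}=(\mathbf E_i^T\mathbf r_i)|_{\mathbb I_{i-1}} .
$$

For $v\in L_2$ we approximate $W_\tau v$ by
$$
B_\tau v:=P_kv+(\mathbf C_\tau\mathbf g)^T\Psi,\qquad
g_\lambda:=\tau(v,\psi_\lambda)_0-[P_kv,\psi_\lambda]_\tau,\quad\lambda\in\mathbb I_l. \tag{4.3}
$$
Thus $B_\tau$ is a linear operator from $L_2$ to $Y$.

**Proposition 4.2** *The error $E_\tau:=B_\tau-W_\tau$ satisfies*
$$
|E_\tau v|_\tau\lesssim2^{-\alpha l}\|L^{\alpha/2}v\|_{\kappa_\tau},\qquad
|E_\tau v|_\tau\lesssim\min\{1,2^{-\beta(l-k)}\}\|v\|_{\kappa_\tau}. \tag{4.4}
$$
*Consequently,*
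$$
\big|[E_\tau v,E_\tau z]_\tau\big|\lesssim2^{-\alpha j}\|L^{\alpha/2}v\|_{\kappa_\tau}\|z\|_{\kappa_\tau}. \tag{4.5}
$$

**Proof:** Put $w=W_\tau v$ and $e=w-P_kv$, so that $g_\lambda=[e,\psi_\lambda]_\tau$. Let $e_i$ be the $[\cdot,\cdot]_\tau$-orthogonal projection of $e$ onto $S_i$. Let $\tilde e_i$ be the iterate of `SHIFT` after level $i$, with $\tilde e_{-1}=0$. Then
$$
|e_i-\tilde e_i|_\tau\le\rho|e_i-\tilde e_{i-1}|_\tau\le\rho|e-\tilde e_{i-1}|_\tau .
$$
Therefore $|e-\tilde e_i|_\tau\le\delta_i+\rho|e-\tilde e_{i-1}|_\tau$, where $\delta_i:=|e-\Pi_ie|_\tau$. It follows that
$$
|E_\tau v|_\tau=|e-\tilde e_l|_\tau\le\sum_{i=-1}^l\rho^{\,l-i}\delta_i. \tag{4.6}
$$

For $|\lambda|\le k$ we have $e_\lambda=(w-v)_\lambda$ and $4^{|\lambda|}\le\tau$. For $|\lambda|>k$ we have $e_\lambda=w_\lambda$ and $\tau\le4^{|\lambda|}$. Thus (R) gives
$$
\delta_i^2\lesssim\tau\|(I-\Pi_i)(v-w)\|_0^2+\|(I-\Pi_i)w\|_Y^2, \tag{4.7}
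$$
and the first term can be omitted if $i\ge k$.

Since $W_\tau$ commutes with $L$, (A) and (3.2) imply $\delta_i\lesssim2^{-\alpha i}\|L^{\alpha/2}v\|_{\kappa_\tau}$. Together with (4.6), this proves the first bound in (4.4).

Estimate (4.7) also gives $\delta_i\lesssim\|v\|_{\kappa_\tau}$ for every $i$. For $i\ge k$ we use (A) with exponent $\beta$ and the inequality
$$
\xi^{1+\beta}\frac{\tau^2}{(\xi+\tau)^2}=\kappa_\tau(\xi)\frac{\xi^\beta\tau}{\xi+\tau}\le\tau^\beta\kappa_\tau(\xi).
$$
This yields
$$
\delta_i\lesssim2^{-\beta i}\|L^{\beta/2}w\|_Y\lesssim2^{-\beta(i-k)}\|v\|_{\kappa_\tau}.
$$
Inserting both bounds into (4.6) proves the second part of (4.4).

If $k\le j$, then (4.2) and the identity $\alpha\theta=\beta(1-\theta)$ give $\alpha l+\beta(l-k)\ge\alpha j$. If $k>j$, then $l=j$. In both cases (4.5) follows from the first bound in (4.4) for $v$ and the second for $z$. □

### 4.3 The Riesz Map

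Let $\tau_0:=4^j$, $r:=\lceil\alpha/2\rceil$ and $T:=(I-B_{\tau_0})^r$. Note that $l(\tau_0)=j$. We define a symmetric form on $H_\varphi$ by
$$
\begin{aligned}
R_j^\varphi(v,z):={}&c_0(v,z)_0+c_1(v,z)_Y\\
&+\sum_\tau\nu_\tau\Big(\tau(v-B_\tau v,z-B_\tau z)_0+(B_\tau v,B_\tau z)_Y\Big)\\
&+\sum_\lambda\varphi(4^{|\lambda|})(Tv)_\lambda(Tz)_\lambda .
\end{aligned} \tag{4.8}
$$
The last sum controls the frequencies above $4^j$, where $\hat\varphi$ may be much smaller than $\varphi$.

The next routine applies the Galerkin matrix of $R_j^\varphi$ on $S_j$. It uses the matrices $\mathbf P_k$ and $\mathbf T$ of $P_k$ and $T$ on $S_j$, and $\mathbf D_\varphi:=\operatorname{diag}(\varphi(4^{|\lambda|}))$.

`RIESZ` $[\varphi,j,\mathbf v]\to\mathbf h$

(I) Compute $\mathbf m:=\mathbf M_j\mathbf v$.

(II) For each node $\tau$, with $k=k(\tau)$ and $l=l(\tau)$, compute
$$
\begin{aligned}
\mathbf w_\tau&:=\mathbf P_k\mathbf v+\mathbf C_\tau(\tau\mathbf m|_{\mathbb I_l}-\mathbf H_l\mathbf P_k\mathbf v), &
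\mathbf r_\tau&:=\mathbf H_l\mathbf w_\tau-\tau\mathbf m|_{\mathbb I_l},\\
\mathbf c_\tau&:=\mathbf C_\tau^T\mathbf r_\tau, &
\mathbf d_\tau&:=\mathbf P_k(\mathbf r_\tau-\mathbf H_l\mathbf c_\tau).
\end{aligned}
$$

(III) Return
$$
\mathbf h:=\Big(c_0+\sum_\tau\nu_\tau\tau\Big)\mathbf m+c_1\mathbf G_j\mathbf v+\mathbf M_j\sum_\tau\nu_\tau\tau(\mathbf c_\tau-\mathbf w_\tau)+\sum_\tau\nu_\tau\mathbf d_\tau+\mathbf T^T\mathbf D_\varphi\mathbf T\mathbf v .
$$

**Proposition 4.3** *The following statements hold uniformly in $\varphi\in\mathcal B$ and $j\ge0$.*

(a) *$R_j^\varphi(v,v)\sim\|v\|_\varphi^2$ for all $v\in H_\varphi$.*

(b) *If $L^{\alpha/2}v\in H_\varphi$ and $z\in H_\varphi$, then*
$$
|R_j^\varphi(\Pi_jv,z)-(v,z)_\varphi|\lesssim2^{-\alpha j}\|L^{\alpha/2}v\|_\varphi\|z\|_\varphi .
$$

(c) *For $v\in S_j$,* `RIESZ` *returns $(R_j^\varphi(v,\psi_\lambda))_{\lambda\in\mathbb I_j}$ in $\mathcal O(N_j)$ operations.*

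**Proof:** Denote the last sum in (4.8) by $\Sigma(v,z)$. By (3.3), $\Sigma(v,v)\sim\|Tv\|_\varphi^2$. By (3.1),
$$
R_j^\varphi(v,z)=(v,z)_{\hat\varphi}+\sum_\tau\nu_\tau[E_\tau v,E_\tau z]_\tau+\Sigma(v,z). \tag{4.9}
$$

We first study $T$. Write $B,W,E$ for the operators with shift $\tau_0$, and put $\gamma=\varphi(\tau_0)/\tau_0$. The monotonicity of $\varphi$ and of $\varphi(\xi)/\xi$, together with (4.1), gives
$$
\varphi(\xi)\le\gamma(\xi+\tau_0),\qquad
\max\Big\{\gamma\kappa_{\tau_0}(\xi),\frac{\tau_0^2\varphi(\xi)}{(\xi+\tau_0)^2}\Big\}\le\varphi(\min\{\xi,\tau_0\})\le4\hat\varphi(\xi).
$$
Thus $\|Wv\|_\varphi\le2\|v\|_{\hat\varphi}$ and $\|Ev\|_\varphi^2\le\gamma|Ev|_{\tau_0}^2$. Using (4.4) with $l=j$, we conclude that
$$
\|Bv\|_\varphi\lesssim\|v\|_{\hat\varphi}\le\|v\|_\varphi,\qquad
\|Ev\|_\varphi\lesssim2^{-\alpha j}\|L^{\alpha/2}v\|_\varphi. \tag{4.10}
$$
In particular, $I-B$ and $T$ are uniformly bounded on $H_\varphi$.

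(a) For $z=v$, all terms in (4.9) are nonnegative. By (4.4), the middle one is $\lesssim\|v\|_{\hat\varphi}^2\le\|v\|_\varphi^2$. This proves the upper bound. For the lower bound, write
$$
v=Tv+\sum_{i=0}^{r-1}(I-B)^iBv .
$$
Then (4.10) yields $\|v\|_\varphi\lesssim\|Tv\|_\varphi+\|v\|_{\hat\varphi}\lesssim R_j^\varphi(v,v)^{1/2}$.

(b) By (a) and (3.4), it suffices to prove the estimate with $v$ in place of $\Pi_jv$. We consider the three terms in (4.9).

By (4.1) and the spectral theorem, the first term differs from $(v,z)_\varphi$ by at most $2^{-\alpha j}\|L^{\alpha/2}v\|_\varphi\|z\|_\varphi$.

For the second term, (4.5) and the Cauchy–Schwarz inequality give
$$
\sum_\tau\nu_\tau\big|[E_\tau v,E_\tau z]_\tau\big|\lesssim2^{-\alpha j}\|L^{\alpha/2}v\|_{\hat\varphi}\|z\|_{\hat\varphi},
$$
and $\hat\varphi\le\varphi$.

For the third term, we use the telescoping identity
$$
T=(I-W)^r-\sum_{i=0}^{r-1}(I-B)^iE(I-W)^{r-1-i}.
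$$
The operator $I-W$ is a contraction on $H_\varphi$ and commutes with $L$. The symbol of $(I-W)^r$ is $(\xi/(\xi+\tau_0))^r\le2^{-\alpha j}\xi^{\alpha/2}$. Hence (4.10) gives $\|Tv\|_\varphi\lesssim2^{-\alpha j}\|L^{\alpha/2}v\|_\varphi$. Since $\|Tz\|_\varphi\lesssim\|z\|_\varphi$, the term $\Sigma(v,z)$ satisfies the required bound.

(c) Let $v,z\in S_j$. For every shift we have $P_kv\in S_l$, because $k\le l$ or $l=j$. By (4.3), $\mathbf w_\tau$ is the coefficient vector of $B_\tau v\in S_l$. The bracket belonging to $\tau$ in (4.8) equals
$$
\tau(v-B_\tau v,z)_0+\big([B_\tau v,B_\tau z]_\tau-\tau(v,B_\tau z)_0\big).
$$
The last two terms are the Euclidean product of $\mathbf r_\tau$ with the coefficient vector of $B_\tau z$. Inserting (4.3) for $z$, the whole expression becomes
$$
\mathbf z^T\big(\tau\mathbf M_j(\mathbf v-\mathbf w_\tau+\mathbf c_\tau)+\mathbf d_\tau\big).
$$
Summation over the nodes shows that the output is correct.

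A node costs $\mathcal O(N_{l(\tau)})$ operations, including its contribution to the sums in step (III). By (4.2), all nodes together cost at most a multiple of
$$
N_j\sum_{k=-1}^j(j-k+1)\,2^{-n\theta(j-k)}\lesssim N_j .
$$
What remains is a bounded number of applications of $\mathbf M_j$, $\mathbf G_j$, $\mathbf C_{\tau_0}$, $\mathbf C_{\tau_0}^T$ and diagonal matrices. □

### 4.4 The Discrete Optimality System

Write $R_j^i:=R_j^{\varphi_i}$ for $i=1,2$, and define the symmetric form
$$
\mathcal K_j\big((y,p),(v,w)\big):=R_j^1(y,v)+a(v,p)+a(y,w)-R_j^2(p,w).
$$
We discretize (3.5) by seeking $x_j\in X_j:=S_j\times S_j$ with
$$
\mathcal K_j\big(x_j,(v,w)\big)=R_j^1(\Pi_jy_*,v)+\langle f,w\rangle,\qquad(v,w)\in X_j. \tag{4.11}
$$

**Proposition 4.4** *For all $x\in X_j$,*
$$
\sup_{0\ne z\in X_j}\frac{\mathcal K_j(x,z)}{\|z\|_X}\sim\|x\|_X .
$$

**Proof:** The upper bound follows from (2.2) and Proposition 4.3(a).

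For the lower bound, write $x=(y,p)$ and denote the supremum by $\eta$. Testing with $(y,-p)$ cancels the terms containing $a$. Hence
$$
\delta^2:=\|y\|_{\varphi_1}^2+\|p\|_{\varphi_2}^2\lesssim\eta\|x\|_X .
$$
Split $y=y^-+y^+$, where $y^-$ contains the wavelets with $4^{|\lambda|}<\xi_*$. Split $p$ in the same way. All four parts belong to $S_j$. By (3.3) and (3.6),
$$
\|y^-\|_Y+\|p^-\|_Y\lesssim\delta,\qquad
\|y^+\|_{\varphi_2}\lesssim\|y^+\|_Y,\qquad\|p^+\|_{\varphi_1}\lesssim\|p^+\|_Y .
$$
Coercivity now gives
$$
\begin{aligned}
\|y^+\|_Y^2&\lesssim a(y^+,y^+)=\mathcal K_j(x,(0,y^+))+R_j^2(p,y^+)-a(y^-,y^+)\lesssim(\eta+\delta)\|y^+\|_Y,\\
\|p^+\|_Y^2&\lesssim a(p^+,p^+)=\mathcal K_j(x,(p^+,0))-R_j^1(y,p^+)-a(p^+,p^-)\lesssim(\eta+\delta)\|p^+\|_Y .
\end{aligned}
$$
Altogether $\|x\|_X\lesssim\eta+\delta\lesssim\eta+(\eta\|x\|_X)^{1/2}$. Young's inequality yields $\|x\|_X\lesssim\eta$. □

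Thus (4.11) is uniquely solvable. Scale its matrix on both sides by the reciprocals of the weights (3.7). The resulting symmetric matrix and its inverse are uniformly bounded. A fixed number $K_1$ of MINRES steps therefore reduces the error in $\|\cdot\|_X$ by the factor $\rho$. Each step costs $\mathcal O(N_j)$ operations, by (C) and Proposition 4.3(c).

### 4.5 The Complete Scheme

The input consists of the coefficients $\langle f,\psi_\lambda\rangle$ and $(y_*)_\lambda$ for $\lambda\in\mathbb I_J$.

`NESTED` $[\mathbf f,\mathbf y_*,J]\to(\tilde y,\tilde p,\tilde u)$

(I) Set $\tilde x_{-1}:=0$.

(II) For $j=0,\dots,J$:

 (1) Compute the right hand side of (4.11), using `RIESZ` for the first term.

 (2) Starting from $\tilde x_{j-1}$, perform $K_1$ MINRES steps for the scaled system (4.11). Call the result $\tilde x_j$.

(III) Set $(\tilde y,\tilde p):=\tilde x_J$. Compute `RIESZ` $[\varphi_2,J,\tilde{\mathbf p}]\to\mathbf h$, and set $\tilde u:=\sum_{\lambda\in\mathbb I_J}h_\lambda\tilde\psi_\lambda$.

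Let $x=(y,p)$ and $u$ denote the exact solution of (3.5). We measure its smoothness by
$$
\mathcal S_\alpha:=\sup_{j\ge-1}2^{\alpha j}\|x-\Pi_jx\|_X+\mu^{1/2}\|L^{\alpha/2}(y-y_*)\|_Z+(\mu\omega)^{1/2}\|L^{\alpha/2}u\|_U. \tag{4.12}
$$
The first term expresses that the best approximation error is of order $2^{-\alpha j}$. The other two require the misfit and the control to have $\alpha$ more derivatives than the cost functional measures. Section 5.1 bounds $\mathcal S_\alpha$ by the data for the example problems.

**Theorem 4.5** *Assume* (2.2), (R), (A) *and* (C). *Let $\varphi,\chi\in\mathcal B$ and $\omega>0$ be arbitrary, and choose $\mu$ as in Proposition 3.2. Then* `NESTED` *uses $\mathcal O(N_J)$ arithmetic operations. If the solution of* (CP) *satisfies $\mathcal S_\alpha<\infty$, then*
$$
\|(y-\tilde y,\,p-\tilde p)\|_X+(\mu\omega)^{1/2}\|u-\tilde u\|_U\lesssim2^{-\alpha J}\mathcal S_\alpha. \tag{4.13}
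$$
*The constants in both statements are independent of $J$, $\omega$, $\varphi$, $\chi$ and the data.*

**Proof:** Level $j$ costs $\mathcal O(N_j)$ operations, and $\sum_{j\le J}N_j\lesssim N_J$. This proves the bound for the work.

Since $u=\varphi_2(L)p$, the last two terms of (4.12) equal $\|L^{\alpha/2}(y-y_*)\|_{\varphi_1}$ and $\|L^{\alpha/2}p\|_{\varphi_2}$. For $(v,w)\in X_j$, equations (3.5) and (4.11) give
$$
\begin{aligned}
\mathcal K_j\big(\Pi_jx-x_j,(v,w)\big)={}&\big[R_j^1(\Pi_j(y-y_*),v)-(y-y_*,v)_{\varphi_1}\big]+a(v,\Pi_jp-p)\\
&-\big[R_j^2(\Pi_jp,w)-(p,w)_{\varphi_2}\big]+a(\Pi_jy-y,w).
\end{aligned}
$$
By Proposition 4.3(b) and (2.2), the right hand side is $\lesssim2^{-\alpha j}\mathcal S_\alpha\|(v,w)\|_X$. Proposition 4.4 and the triangle inequality imply
$$
\|x-x_j\|_X\lesssim2^{-\alpha j}\mathcal S_\alpha .
$$

By the choice of $K_1$, we have $\|x_j-\tilde x_j\|_X\le\rho\|x_j-\tilde x_{j-1}\|_X$. Hence
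$$
\|x-\tilde x_j\|_X\le(1+\rho)\|x-x_j\|_X+\rho\|x-\tilde x_{j-1}\|_X .
$$
Since $2^\alpha\rho=1/2$ and $\|x\|_X\lesssim\mathcal S_\alpha$, induction yields $\|x-\tilde x_J\|_X\lesssim2^{-\alpha J}\mathcal S_\alpha$.

It remains to estimate the control. For $w\in H_\chi$ we have $\langle\tilde u,w\rangle=R_J^2(\tilde p,\Pi_Jw)$. Therefore
$$
\begin{aligned}
\langle u-\tilde u,w\rangle={}&\big(L^{\alpha/2}p,\,L^{-\alpha/2}(w-\Pi_Jw)\big)_{\varphi_2}\\
&+\big[(p,\Pi_Jw)_{\varphi_2}-R_J^2(\Pi_Jp,\Pi_Jw)\big]+R_J^2(\Pi_Jp-\tilde p,\Pi_Jw).
\end{aligned}
$$
By (3.3), $\|\Pi_Jw\|_{\varphi_2}\lesssim\|w\|_{\varphi_2}$. Each of the three terms is thus $\lesssim2^{-\alpha J}\mathcal S_\alpha\|w\|_{\varphi_2}$. For the first, use (3.4). For the second, use Proposition 4.3(b). For the third, use Proposition 4.3(a) and the bound for $\tilde x_J$. The norm dual to $\|\cdot\|_{\varphi_2}$ is $(\mu\omega)^{1/2}\|\cdot\|_U$, so (4.13) follows. □

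**Remark 4.6** Suppose that the problem is posed with inner products that are uniformly equivalent to $(\cdot,\cdot)_\varphi$ and $(\cdot,\cdot)_\chi$, and whose Galerkin matrices can be applied exactly in $\mathcal O(N_j)$ operations. Examples are integer orders and substitutes built from scaled mass and stiffness matrices as in [BK]. After scaling by $\mu$ and $1/(\mu\omega)$, these forms can serve as $R_j^1$ and $R_j^2$. The two consistency errors in the proof then vanish. The estimate for $(y,p)$ holds without (A) and with only the first term of (4.12). Linear complexity is therefore uniform in $\omega$ for the modified problems as well.

## 5 Applications

### 5.1 Estimates in Terms of the Data

**Corollary 5.1** *Assume* (R), (A), (C), *and let $a(\cdot,\cdot)=(\cdot,\cdot)_Y$. Then*
$$
\mathcal S_\alpha\lesssim\mu^{1/2}\|L^{\alpha/2}y_*\|_Z+\|f\|_{\mathbb H^{\alpha-1}} .
$$
*In particular, let $Z=\mathbb H^s$, $U=\mathbb H^{-t}$, $y_*\in\mathbb H^{s+\alpha}$ and $f\in\mathbb H^{\alpha-1}$. Then* `NESTED` *attains (1.2) in $\mathcal O(N_J)$ operations, uniformly in $\omega>0$ and $s,t\in[0,1]$.*

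**Proof:** The system (3.5) decouples in the eigenbasis of $L$. The coefficients belonging to an eigenvalue $\xi$ are
$$
y_\xi=\frac{\varphi_1\varphi_2\,y_{*,\xi}+\xi f_\xi}{\xi^2+\varphi_1\varphi_2},\qquad
p_\xi=\frac{\varphi_1(\xi y_{*,\xi}-f_\xi)}{\xi^2+\varphi_1\varphi_2}.
$$
Put $b_i=\xi+\varphi_i(\xi)$. By (3.6), $b_1b_2\le4(\xi^2+\varphi_1\varphi_2)$. Using also $\varphi_i\le b_i$ and $\xi^2\le b_1b_2$, we obtain
$$
b_1y_\xi^2+b_2p_\xi^2\lesssim\frac{\varphi_1^2}{b_1}y_{*,\xi}^2+\frac{f_\xi^2}{b_2}\le\varphi_1y_{*,\xi}^2+\xi^{-1}f_\xi^2 .
$$
Multiply by $\xi^\alpha$ and sum over the eigenbasis. This bounds $\|L^{\alpha/2}x\|_X$ by the asserted expression. Finally, (3.4) gives
$$
\mathcal S_\alpha\lesssim\|L^{\alpha/2}x\|_X+\|L^{\alpha/2}y_*\|_{\varphi_1}.
$$
Dividing (4.13) by $\mu^{1/2}$ yields (1.2). □

### 5.2 Verification of the Assumptions

#### 5.2.1 The Unit Cube

Take uniform index sets and the boundary-adapted biorthogonal spline wavelets of orders $\tilde d\ge d\ge2$ from [DKU], as in [BK]. They satisfy (R). Property (C) follows from the fast wavelet transform [BK, Remark 4.1]. For $v\in Y$, their direct estimates include
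$$
\|v-P_jv\|_0+\|v-P_j^*v\|_0\lesssim2^{-(d-1)j}\|v\|_{H^{d-1}(\Omega)},\qquad
\|v-P_jv\|_Y\lesssim2^{-(d-1)j}\|v\|_{H^d(\Omega)} .
$$
In both example problems, the eigenfunctions of $L$ are products of sines or of cosines. Termwise differentiation gives $\|v\|_{H^m(\Omega)}\lesssim\|L^{m/2}v\|_0$ for integers $0\le m\le d$. Thus (A) holds with $\alpha=d-1$. This proves (1.2), including the full rate $2^{-(d-1)J}$ of [BK].

#### 5.2.2 Polygons

For the Dirichlet problem on a Lipschitz polygon, local refinement gives $\alpha=1$ even in the presence of reentrant corners. In this subsection constants may depend on the polygon and the basis.

Take wavelets with the following properties; compare the construction in [St].

- The levels up to $i$ span a Lagrange finite element space on the $i$-th uniform refinement of a fixed triangulation.
- Primal and dual wavelets are local, with $\operatorname{diam}(\operatorname{supp}\psi_\lambda\cup\operatorname{supp}\tilde\psi_\lambda)\lesssim2^{-|\lambda|}$.
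- Both bases satisfy (R).

Let $d_\lambda$ be the distance from $\operatorname{supp}\psi_\lambda$ to the set of corners, and put
$$
\mathbb I_j:=\{|\lambda|\le j\}\cup\{j<|\lambda|\le2j:\ d_\lambda\le4^{j-|\lambda|}\}.
$$
These sets are nested. A level $i\in(j,2j]$ contributes $\mathcal O(4^{2j-i})$ indices, so $N_j\sim4^j$.

On such a level, all retained wavelets are supported within distance $\mathcal O(4^{j-i})$ of the corners. To apply a Galerkin matrix, one prolongates the coarser partial sums and restricts the functionals generated by the finer parts. On level $i$, both recursions are needed only in this neighborhood. They cost $\mathcal O(4^{2j-i})$ operations there, which gives (C).

The two $L_2$ estimates in (A) follow from (R) for the two bases. For the remaining estimate we use the corner decomposition [Gr]. Every $v\in\mathbb H^2$ can be written as
$$
v=v_0+\sum_m a_m\zeta_m,\qquad\|v_0\|_{H^2(\Omega)}+\sum_m|a_m|\lesssim\|Lv\|_0,
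$$
with one fixed function $\zeta_m\in H_0^1(\Omega)$ for each reentrant corner. The derivatives of $\zeta_m$ of order $i\le2$ are $\mathcal O(\varrho^{\vartheta-i})$. Here $\varrho$ is the distance to that corner, and $\vartheta\in(1/2,1)$ depends on its angle. The part $v_0$ is approximated with order $2^{-j}$ by the uniform levels.

Let $\zeta$ be one of the singular functions, and let $|\lambda|=i\ge1$. The dual wavelet $\tilde\psi_\lambda$ annihilates the piecewise linear interpolant of $\zeta$ on level $i-1$. The local interpolation error and $\|\tilde\psi_\lambda\|_{L_1}\lesssim2^{-i}$ therefore give
$$
2^i|\zeta_\lambda|\lesssim4^{-i}(d_\lambda+2^{-i})^{\vartheta-2}.
$$
The sum of the squares of these numbers over all $\lambda$ of level $i$ with $d_\lambda+2^{-i}\ge D$ is $\lesssim4^{-i}D^{2\vartheta-2}$. Take $D=4^{j-i}$ for $j<i\le2j$, and $D=2^{-i}$ for $i>2j$. Then
$$
\|\zeta-\Pi_j\zeta\|_Y^2\lesssim\sum_{i=j+1}^{2j}4^{-j}4^{-(2\vartheta-1)(i-j)}+\sum_{i>2j}4^{-\vartheta i}\lesssim4^{-j}.
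$$
Hence (A) and (1.2) hold with $\alpha=1$.

### 5.3 Spectral Fractional Diffusion

**Corollary 5.2** *Assume* (R), (A) *and* (C). *Let $0\le s\le1$, $f\in\mathbb H^{\alpha-s}$ and $L^sy=f$. From the coefficients $\langle f,\psi_\lambda\rangle$, $\lambda\in\mathbb I_J$, one can compute in $\mathcal O(N_J)$ operations a function $\tilde y\in S_J$ with*
$$
\|y-\tilde y\|_{\mathbb H^s}\lesssim2^{-\alpha J}\|f\|_{\mathbb H^{\alpha-s}} .
$$
*Both constants are independent of $s$.*

**Proof:** Let $\varphi=\xi^s$, and define $y_j\in S_j$ by $R_j^\varphi(y_j,z)=\langle f,z\rangle$ for all $z\in S_j$. Then
$$
R_j^\varphi(\Pi_jy-y_j,z)=R_j^\varphi(\Pi_jy,z)-(y,z)_\varphi .
$$
Proposition 4.3(a), (b) and (3.4) give
$$
\|y-y_j\|_\varphi\lesssim2^{-\alpha j}\|L^{\alpha/2}y\|_\varphi=2^{-\alpha j}\|f\|_{\mathbb H^{\alpha-s}} .
$$
By Proposition 4.3(a) and (3.3), $\mathbf D_\varphi$ is a uniform preconditioner for these systems. A fixed number of conjugate gradient steps, each of cost $\mathcal O(N_j)$, reduces the error by the factor $\rho$. The induction in the proof of Theorem 4.5 completes the argument. □

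For the Dirichlet Laplacian on a polygon and $f\in\mathbb H^{1-s}$, this gives the error $\mathcal O(N_J^{-1/2})$ with $\mathcal O(N_J)$ operations. The corresponding results of [BMN] for this class of data are log-linear.

## References

[AN] L. Aceto, P. Novati, Rational approximations to fractional powers of self-adjoint positive operators, Numer. Math. 143 (2019), 1–16.

[AL] M. Arioli, D. Loghin, Discrete interpolation norms with applications, SIAM J. Numer. Anal. 47 (2009), 2924–2951.

[BKM] T. Bærland, M. Kuchta, K.-A. Mardal, Multigrid methods for discrete fractional Sobolev spaces, SIAM J. Sci. Comput. 41 (2019), A948–A972.

[BMN] L. Banjai, J.M. Melenk, R.H. Nochetto, E. Otárola, A.J. Salgado, C. Schwab, Tensor FEM for spectral fractional diffusion, Found. Comput. Math. 19 (2019), 901–962.

[BB] A. Bespalov, R. Bulle, An adaptive multimesh rational approximation scheme for the spectral fractional Laplacian, preprint, 2025.

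[BP] A. Bonito, J.E. Pasciak, Numerical approximation of fractional powers of elliptic operators, Math. Comp. 84 (2015), 2083–2110.

[BY] F. Bornemann, H. Yserentant, A basic norm equivalence for the theory of multilevel methods, Numer. Math. 64 (1993), 455–476.

[Bu] C. Burstedde, On the numerical evaluation of fractional Sobolev norms, Commun. Pure Appl. Anal. 6 (2007), 587–605.

[BK] C. Burstedde, A. Kunoth, Fast iterative solution of elliptic control problems in wavelet discretization, J. Comput. Appl. Math. 196 (2006), 299–319. Numbering refers to the preprint of September 13, 2005.

[DK] W. Dahmen, A. Kunoth, Adaptive wavelet methods for linear–quadratic elliptic control problems: Convergence rates, SIAM J. Control Optim. 43 (2005), 1640–1675.

[DKU] W. Dahmen, A. Kunoth, K. Urban, Biorthogonal spline wavelets on the interval – Stability and moment conditions, Appl. Comput. Harmon. Anal. 6 (1999), 132–196.

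[Do] W.F. Donoghue, The interpolation of quadratic norms, Acta Math. 118 (1967), 251–270.

[Ga] W. Gautschi, Orthogonal Polynomials: Computation and Approximation, Oxford University Press, 2004.

[Gr] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

[Ha] W. Hackbusch, Multi-Grid Methods and Applications, Springer, 1985.

[Ho] C. Hofreither, A unified view of some numerical methods for fractional diffusion, Comput. Math. Appl. 80 (2020), 332–350.

[LLSY] U. Langer, R. Löscher, O. Steinbach, H. Yang, State-based nested iteration solution of optimal control problems with PDE constraints, arXiv:2505.19062, 2025.

[Li] J.L. Lions, Optimal Control of Systems Governed by Partial Differential Equations, Springer, 1971.

[MPSV] D. Meidner, J. Pfefferer, K. Schürholz, B. Vexler, $hp$-finite elements for fractional diffusion, SIAM J. Numer. Anal. 56 (2018), 2345–2374.

[PW] J.W. Pearson, A.J. Wathen, A new approximation of the Schur complement in preconditioners for PDE-constrained optimization, Numer. Linear Algebra Appl. 19 (2012), 816–829.

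[PG] N.A. Pierce, M.B. Giles, Adjoint recovery of superconvergent functionals from PDE approximations, SIAM Rev. 42 (2000), 247–264.

[SZ] J. Schöberl, W. Zulehner, Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems, SIAM J. Matrix Anal. Appl. 29 (2007), 752–773.

[St] R. Stevenson, Locally supported, piecewise polynomial biorthogonal wavelets on nonuniform meshes, Constr. Approx. 19 (2003), 477–508.

[Zu] W. Zulehner, Nonstandard norms and robust estimates for saddle point problems, SIAM J. Matrix Anal. Appl. 32 (2011), 536–560.
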